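# The complexity of stationarity for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a linear independence condition, a B-stationary point of a Mathematical Program with Equilibrium Constraints (MPEC) can be recognized from its multipliers. This paper examines how hard it is to find one. It is shown that computing an exact strongly stationary or M-stationary point is PLS-complete, even for a convex quadratic objective with condition number at most 50 and no constraints other than complementarity. Computing a C-stationary point of the same problems is CLS-complete, and hence equivalent to computing a KKT point of a bound constrained quadratic program.

A second result needs no complexity hypothesis. It concerns deterministic methods which access a smooth nonconvex objective by evaluations, and which call a nonlinear programming (NLP) solver that guarantees only first order stationarity. With one complementarity pair and two bounded controls, one NLP gives an $\epsilon$-C-stationary point. The worst-case cost of an $\epsilon$-M-stationary point grows like a power of $1/\epsilon$, whichever smooth NLPs with bounded variables are used.

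**Keywords:** MPEC, MPCC, SQP, strong stationarity, C-stationarity, PLS, CLS.

**AMS-MSC2020:** 90C33, 90C30, 90C55, 90C60, 68Q17.

## 1 Introduction

This paper concerns MPECs

$$\begin{array}{ll}\text{minimize} & f(z)\\ \text{subject to} & c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge 0\\ & 0\le x\perp y\ge 0,\end{array}\tag{1.1}$$

with variables $z=(u,x,y)$, where $u$ are controls and $x,y\in\mathbb R^p$. Writing the last constraint as $x,y\ge0$, $x^Ty\le 0$ gives an NLP which violates the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point. Sequential Quadratic Programming (SQP) nevertheless performs very well on this NLP [9].

Fletcher, Leyffer, Ralph and Scholtes [10] gave a local explanation. They analyse SQP near a strongly stationary point, under assumptions which include MPEC-LICQ, a second order sufficient condition and strict complementarity. In this setting a single linear program decides B-stationarity, and they regard the combinatorial aspect of the MPEC as removed. They leave global convergence open. A recent local analysis of a related method is given in [22].

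The global theory developed since then has a persistent gap. If the subproblems are solved to first order stationarity, then relaxation [26], penalty [12], elastic mode [3] and augmented Lagrangian methods [14] in general guarantee only C-stationary limits. Such points can have feasible descent directions. The relaxation of Kanzow and Schwartz [17] gives M-stationarity, but loses this property when its subproblems are solved inexactly [18]. Stronger conclusions are obtained from second order conditions on the subproblems [4, 12, 26], or by searching over the branches of the feasible set [13, 19, 21, 23].

This raises the question of whether the assumptions of [10] make a solution as easy to *find* as a KKT point. We answer it for the simplest MPECs,

$$\begin{array}{ll}\text{minimize} & f(z)=\frac12 z^THz+g^Tz\\ \text{subject to} & 0\le x\perp y\ge 0,\end{array}\tag{1.2}$$

with $z=(x,y)$ and rational data. MPEC-LICQ holds everywhere. If $H$ is positive definite, then the second order condition holds at every strongly stationary point. There are three main results.

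1. Computing a strongly stationary or M-stationary point of (1.2) is PLS-complete, even if $I\preceq H\preceq 50I$ and strict complementarity holds (Theorem 5.1). The task is therefore as hard as any problem of combinatorial local search.

2. Computing a C-stationary point of the same problems is CLS-complete (Theorem 5.2). Unless PLS = CLS, strong stationarity cannot be reduced in polynomial time to C-stationarity, or to finding a KKT point of a bound constrained QP.

3. In an evaluation model, the gap is unconditional and occurs with a single pair (Theorem 6.1). The model covers deterministic methods which use only the first order stationarity of their subproblem solutions. The subproblems may be chosen adaptively, contain extra variables, and depend on derivatives of $f$.

These are worst-case results about accurate solutions. They do not conflict with fast local convergence.

Known NP-hardness results for local optimality in bilevel and quadratic programs [1, 27] concern situations in which a solution is hard to recognize. In (1.2) with $H\succ0$, recognition is a sign test. The closest results known to us are those of Fearnley, Goldberg, Hollender and Savani [8] and of Kontogiannis, Panageas and Pollatos [20]. The former prove CLS-completeness for KKT points of nonconvex QPs over a box, and we use their theorem. The latter prove PLS-completeness for approximate second order points of smooth nonconvex problems. Jongen, Rückermann and Shikhman [16] showed that C-stationary points are the topologically relevant critical points of an MPEC. Our results can be read as a computational counterpart.

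Section 2 gives two examples which show the main ideas, and Section 3 reviews the stationarity concepts and complexity classes. Section 4 shows how complementarity constraints can remove nonconvexity and ill-conditioning from an objective. The completeness theorems and their consequences for SQP are in Section 5. Section 6 treats methods built on an NLP solver, and Section 7 discusses the assumptions.

For a complementary pair $(x,y)$ we often write $s=x-y$ and $|s|=x+y$. A formula in $s$ and $|s|$ always denotes the smooth function of $(x,y)$ obtained by this substitution. A *branch* is obtained by fixing one variable of each pair at zero.

## 2 Some illustrative examples

### 2.1 A C-stationary point which survives reformulation

Consider the familiar example

$$\text{minimize }\ (x-1)^2+(y-1)^2\quad\text{subject to }\ 0\le x\perp y\ge0 .$$

Its local minimizers are $(1,0)$ and $(0,1)$. The origin lies between them and is C-stationary, but not M-stationary. The penalty function $f+\pi xy$ has the KKT point $x=y=2/(2+\pi)$, which tends to the origin as $\pi\to\infty$.

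Thus the pass between two minimizers lies on a concave kink. M-stationarity rejects this point, whereas the smooth reformulation has a saddle point nearby. The hard instances below are designed so that every pass lies on such a kink.

### 2.2 A well conditioned function which is almost flat

Let $\gamma=4/3$, $R>0$ and $R_k=R(\gamma/2)^k$. For pairs $s_0,\dots,s_L$, and with $s_{L+1}:=0$, define

$$T=\frac12\sum_{k=0}^{L}d_k^2,\qquad d_k=\gamma|s_k|-R_{k+1}-s_{k+1}.\tag{2.1}$$

On each branch the map $s\mapsto d$ has singular values in $[\gamma-1,\gamma+1]$. Hence $T$ is strongly convex there, with constants independent of $L$.

On the other hand, the equation $d_k=0$ folds $[-R_k,R_k]$ onto $[-R_{k+1},R_{k+1}]$. For any $|s_0|\le R$ we can satisfy $d_0=\dots=d_{L-1}=0$, which leaves $|d_L|\le R_{L+1}$. Along this curve the slope of $T$ with respect to $s_0$ is at most

$$\eta:=\gamma^{L+1}R_{L+1}=R\,(8/9)^{L+1}.\tag{2.2}$$

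Adding $T$ to an objective therefore supplies curvature, while exerting almost no force on $s_0$.

Repeated folding is a known device. It appears in Nesterov's nonsmooth Chebyshev–Rosenbrock function [11] and in the approximation of squares by neural networks [28]. What matters here is the range $1<\gamma<\sqrt2$, in which both properties hold at once.

## 3 Review of stationarity concepts and complexity classes

We follow Scheel and Scholtes [25]. For (1.2), the MPEC multipliers of pair $j$ are $a_j=\partial f/\partial x_j$ and $b_j=\partial f/\partial y_j$. Define four cones of quadruples $(x,y,a,b)$,

$$\begin{array}{ll}\mathcal K_1=\{x\ge0,\ y=0,\ a=0\}, & \mathcal K_3=\{x=y=0,\ a\ge0,\ b\ge0\},\\ \mathcal K_2=\{x=0,\ y\ge0,\ b=0\}, & \mathcal K_4=\{x=y=0,\ a\le0,\ b\le0\}.\end{array}$$

**Definition 3.1** *A point is* C-stationary *if each $(x_j,y_j,a_j,b_j)$ lies in one of the four cones. It is* M-stationary *if each lies in $\mathcal K_1\cup\mathcal K_2\cup\mathcal K_3$. It is* strongly stationary *if, in addition, the quadruple lies in $\mathcal K_3$ whenever $x_j=y_j=0$. A point is $\epsilon$-C-stationary or $\epsilon$-M-stationary if each quadruple is within $\epsilon$ of the corresponding union in the maximum norm.*

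For (1.2), strong stationarity is equivalent to B-stationarity. If $H\succ0$, it is also equivalent to local optimality. In that case every C-stationary point is determined by its support, and is rational with polynomial size.

Three consequences of the definition will be used.

**[F1]** Adding multiples of the products $x_jy_j$ to $f$ does not change the C-, M- or strongly stationary points.

**[F2]** Let $\alpha$ and $\beta$ be the partial derivatives of $f$ with respect to $s$ and $|s|$ for some pair, so that $a=\beta+\alpha$ and $b=\beta-\alpha$. At a C-stationary point, $\alpha=-\theta\beta$ for some $\theta\in[-1,1]$, with $\theta=\operatorname{sign}s$ if $s\neq0$.

**[F3]** At an M-stationary point, $a_j+b_j\le0$ implies $a_j=0$ or $b_j=0$.

The class PLS [15] consists of the search problems which reduce to finding a local minimum of an integer cost on binary strings. The cost, and an improving neighbour if one exists, must be computable in polynomial time. The class CLS is its continuous analogue and equals PPAD $\cap$ PLS [7]. It is believed that CLS $\ne$ PLS, and this holds relative to an oracle [5]. A reduction maps instances forward and solutions back in polynomial time. We use two published results.

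**Theorem 3.1 (Schäffer and Yannakakis [24])** *The following problem, local max-cut, is PLS-complete. Given a symmetric nonnegative integer matrix $W$ with zero diagonal, find $\sigma\in\{-1,1\}^n$ such that $\sigma_i(W\sigma)_i\le0$ for all $i$.*

**Theorem 3.2 (Fearnley et al. [8])** *Computing an exact KKT point of a rational quadratic function over a box is CLS-complete.*

The next lemma is a standard rounding argument. It does not require convexity.

**Lemma 3.1** *Given (1.2), one can compute in polynomial time a rational $\delta>0$ with the following property. From any rational $\delta$-C-stationary point, an exact C-stationary point can be computed in polynomial time. The same holds for M-stationary points, and for KKT points of a QP over a box.*

**Proof.** For each pair, choose a permitted cone within distance $\delta$ of its quadruple. Now minimize over $z$ the largest distance from a quadruple to its chosen cone. This is a linear program with optimal value in $[0,\delta]$.

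The size of the optimal value is bounded by a polynomial in the size of $(H,g)$, whichever cones are chosen. For a suitable $\delta=2^{-\mathrm{poly}}$ the value is therefore zero, and any solution is stationary.

For a box, use the three polyhedra which describe the KKT conditions of each variable in place of the cones. □

## 4 Nonconvex versus well conditioned problems

This section shows that any coercive problem of the form (1.2) reduces to a well conditioned convex one. We first make the two observations of Section 2.2 precise. Let

$$\widetilde T=T-(\gamma^2-1)\sum_{k=0}^Lx_ky_k ,$$

which agrees with $T$ on the feasible set.

**Lemma 4.1** *The eigenvalues of $\nabla^2\widetilde T$ lie in $[1/9,\,49/9]$.*

**Proof.** Put $r_k=x_k+y_k$, so that $4x_ky_k=r_k^2-s_k^2$. The quadratic form of the Hessian is

$$\frac{\gamma^2-1}{2}\,s_0^2+\sum_{k=0}^{L-1}\left[\frac{\gamma^2+1}{2}\left(r_k^2+s_{k+1}^2\right)-2\gamma r_ks_{k+1}\right]+\frac{\gamma^2+1}{2}\,r_L^2 .$$

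This form is block diagonal in $(r,s)$, and the eigenvalues of each block lie between $(\gamma-1)^2/2$ and $(\gamma+1)^2/2$. The result follows from $r_k^2+s_k^2=2(x_k^2+y_k^2)$. □

The derivatives of $T$ with respect to $x_0$ and $y_0$ both equal $\gamma d_0$. The following lemma bounds this force at every stationary state of the chain.

**Lemma 4.2** *Let all pairs be feasible, and let pairs $1,\dots,L$ satisfy the C-stationarity conditions for $T$. Then either $|\gamma d_0|\le\eta$, or*

$$d_0>0,\qquad |s_0|>R,\qquad s_k>R_k\quad(k=1,\dots,L).$$

**Proof.** By [F2], $d_{k-1}=\theta_k\gamma d_k$ for $k\ge1$, where $|\theta_k|\le1$ and $\theta_k=\operatorname{sign}s_k$ if $s_k\ne0$.

Suppose that $|\gamma d_0|>\eta$. Then $|d_L|>R_{L+1}$ by (2.2). Since $d_L=\gamma|s_L|-R_{L+1}\ge-R_{L+1}$, it follows that $d_L>R_{L+1}$ and $|s_L|>R_L$.

Now assume that $d_k>0$ and $|s_k|>R_k$ for some $k\ge1$. Then $d_{k-1}$ has the sign of $s_k$, and

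$$\gamma|s_{k-1}|=R_k+s_k+d_{k-1}.$$

If $s_k<-R_k$, the right hand side is negative, which is impossible. Hence $s_k>R_k$ and $d_{k-1}>0$, so that $|s_{k-1}|>2R_k/\gamma=R_{k-1}$. Downward induction completes the proof. □

The instances produced by the reduction satisfy the following conditions.

**Assumptions 4.1**

**[A1]** $I\preceq H\preceq 50I$.

**[A2]** *At every C-stationary point, each variable which is zero has a nonzero multiplier.*

Under [A1] and [A2], every M-stationary point is strongly stationary. It also satisfies MPEC-LICQ, the second order condition and the strict complementarity condition of [10].

**Proposition 4.1** *Let $F(z)=\frac12z^TGz+h^Tz$ have rational data. Suppose that a rational $\alpha>0$ is given with*

$$z^TGz\ge\alpha\|z\|^2\quad\text{whenever }\ 0\le x\perp y\ge0.\tag{4.1}$$

*Then one can construct in polynomial time an instance of (1.2) which satisfies [A1] and [A2] and has the following property. From any of its C-stationary (M-stationary) points, a C-stationary (M-stationary) point of $F$ can be computed in polynomial time.*

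**Proof.** Let $\delta\le1/(2p)$ be as in Lemma 3.1 for $F$. Choose rationals $R\ge(\|h\|+1)/\alpha$ and $\tau>0$ with $\tau\|G\|\le1/100$. Choose $L$ so that $9\eta\le\tau\delta$. By (2.2), $L$ is polynomially bounded.

Attach a chain (2.1) to each original pair $j$, using that pair as $s_0$, and set

$$f=\tau F+9\sum_{j=1}^p\widetilde T_j .$$

The chains partition the variables. By Lemma 4.1, the eigenvalues of $\nabla^2f$ lie in $[0.99,\,49.01]$. Dividing $f$ by $0.99$ gives [A1].

Consider a C-stationary (M-stationary) point of $f$, and let $z$ denote its original variables. By [F1] we may replace $\widetilde T_j$ by $T_j$. Then $z$ is stationary in the same sense for $F(z)+e^Tz$. Here both components of $e$ for pair $j$ equal $9\gamma d_0/\tau$, evaluated in chain $j$.

Lemma 4.2 shows that $e\ge-\delta$ componentwise. Since $z\ge0$, stationarity and (4.1) give

$$0=z^T(Gz+h+e)\ge\alpha\|z\|^2-(\|h\|+1)\|z\| .$$

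Thus $\|z\|\le R$, which excludes the second alternative of Lemma 4.2. Hence $\|e\|_\infty\le\delta$, and Lemma 3.1 gives a stationary point of $F$.

It remains to arrange [A2]. Let $(H,g)$ be the data of $f$. At a stationary point with support $S$, the multiplier of a variable $i\notin S$ is

$$g_i-H_{iS}H_{SS}^{-1}g_S .$$

Replace $g$ by $g+(t,t^2,t^3,\dots)^T$. Each such multiplier becomes a nonzero polynomial in $t$, with rational coefficients of polynomial size. By Cauchy's root bound, none of these polynomials has a root in $(0,t_0]$, for a computable $t_0=2^{-\mathrm{poly}}$.

Choose $t\in(0,t_0]$ smaller than the tolerance of Lemma 3.1 for $f$. The perturbed instance satisfies [A2], and its stationary points can be rounded to stationary points of $f$. □

## 5 Complexity of computing stationary points

By Proposition 4.1, it suffices to prove hardness for nonconvex objectives which satisfy (4.1). Both reductions start from a quadratic

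$$E(s)=\tfrac12s^TWs+h^Ts,\qquad s\in\mathbb R^n,$$

with $W$ symmetric. Put $\omega=1+\max_i\big(|h_i|+\sum_j|w_{ij}|\big)$. Then

$$\|W\|\le\omega,\qquad \|\nabla E(s)\|_\infty\le\omega\max(1,\|s\|_\infty).\tag{5.1}$$

Each $s_i$ is represented by a pair $(x_i,y_i)$, and there are $n$ further pairs $(x_i',y_i')$.

### 5.1 Strong stationarity and M-stationarity

Let $W$ be an instance of local max-cut, and take $h=(\frac12,\dots,\frac12)^T$. Since $W$ is integer,

$$|\partial_iE(\sigma)|\ge\tfrac12\qquad\text{for all }\sigma\in\{-1,1\}^n\text{ and all }i.\tag{5.2}$$

Define the linear functions

$$t_i=x_1'+\dots+x_i'-y_i',\qquad m=x_1'+\dots+x_n' .$$

On the feasible set, induction gives $x'_1+\dots+x'_i=\max(0,t_1,\dots,t_i)$. In particular, $m=\max(0,t_1,\dots,t_n)$. With $\mu=100\omega^2$, let

$$F=E(s)+\frac\mu2\sum_{i=1}^n\big(|s_i|+t_i-1\big)^2+\frac\mu2\big(\|t\|^2-m^2\big).\tag{5.3}$$

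The quantity $\|t\|^2-m^2$ is the squared distance from $t$ to the union of the nonnegative coordinate axes. The two penalty terms therefore hold $s$ near the edges of the cube $[-1,1]^n$.

**Lemma 5.1** *The function (5.3) satisfies (4.1) with $\alpha=1/(4n)$.*

**Proof.** For every $i$ we have $(|s_i|+t_i)^2+t_i^2\ge(s_i^2+t_i^2)/3$. If $m>0$, then $-m^2$ cancels one term $t_k^2$ with $t_k=m$. For this index, $(|s_k|+t_k)^2\ge s_k^2+t_k^2$. Hence

$$z^TGz\ge(\mu/3-\omega)\big(\|s\|^2+\|t\|^2\big)\ge\|s\|^2+\|t\|^2 .$$

Finally, $|x_i'-y_i'|=|t_i-\max(0,t_1,\dots,t_{i-1})|\le2\|t\|$, so that $\|z\|^2\le\|s\|^2+4n\|t\|^2$. □

**Lemma 5.2** *At any M-stationary point of (5.3), all $s_i$ are nonzero, and $\sigma=\operatorname{sign}s$ solves the local max-cut instance.*

**Proof.** Put

$$\phi_i=\mu(|s_i|+t_i-1),\qquad\psi_i=\phi_i+\mu t_i,\qquad\rho_i=\mu m-\sum_{k>i}\psi_k .$$

The multipliers of $(x_i',y_i')$ are $\psi_i-\rho_i$ and $-\psi_i$. Those of $(x_i,y_i)$ are $\phi_i\pm\partial_iE(s)$.

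*(a) The pairs $(x_i',y_i')$.* Their multipliers sum to $-\rho_i$. If $\rho_i\ge0$, then [F3] gives $\psi_i\in\{0,\rho_i\}$, and hence $\rho_{i-1}\in\{\rho_i,0\}$. Start from $\rho_n=\mu m\ge0$. It follows that at most one $\psi_i$ is nonzero, and that such a $\psi_i$ equals $\mu m$. In particular, all $\psi_i$ vanish if $m=0$.

If $m>0$, let $j$ be the last index with $x_j'>0$. Then $\psi_j=\rho_j$, so $\rho_{j-1}=0$. Hence $\psi_k=\mu m$ for exactly one $k$, and $k\ge j$. Since $\psi_k\ne0$, we have $y_k'=0$ and $t_k=m$. Therefore $\phi_k=0$, and by [F2]

$$|s_k|=1-m<1,\qquad\partial_kE(s)=0.\tag{5.4}$$

*(b) The indices with $\psi_i=0$.* For these, $\phi_i=-\mu t_i$ and $|s_i|=1-2t_i$. If $s_i\ne0$, then $\phi_i=-\operatorname{sign}(s_i)\,\partial_iE(s)$. If $s_i=0$, then $\phi_i=-\mu/2<0$, and [F3] gives $|\phi_i|=|\partial_iE(s)|$. In both cases,

$$\big||s_i|-1\big|=2|\partial_iE(s)|/\mu .$$

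Together with (5.1) and (5.4), this implies $\|s\|_\infty\le2$. It then follows that

$$\big||s_i|-1\big|\le\frac1{25\omega}\qquad\text{whenever }\psi_i=0.\tag{5.5}$$

*(c) Conclusion.* Let $\sigma$ be a sign vector of $s$. Suppose that $m>0$. Since $w_{kk}=0$, (5.5) gives $|\partial_kE(s)-\partial_kE(\sigma)|\le1/25$. This contradicts (5.2) and (5.4).

Hence $m=0$, (5.5) holds for all $i$, and $t_i=-y_i'\le0$. Therefore $\sigma_i\partial_iE(s)=-\phi_i=\mu t_i\le0$, and

$$\sigma_i(W\sigma)_i\le\tfrac1{25}+\tfrac12<1 .$$

The left hand side is an integer, so it is at most zero. □

**Theorem 5.1** *For problems (1.2) with $H\succ0$, computing a strongly stationary point and computing an M-stationary point are both PLS-complete. They remain PLS-hard under [A1] and [A2].*

**Proof.** Hardness of M-stationarity follows from Theorem 3.1, Lemmas 5.1 and 5.2, and Proposition 4.1. Every strongly stationary point is M-stationary. It therefore remains to show that strong stationarity is in PLS.

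Assign to each branch the minimum of $f$ on it. This is a convex QP, solvable in polynomial time. The minima have denominators at most $D=2^{\mathrm{poly}}$. Multiplying by $D^2$ and rounding down gives integer costs in the same order. Call two branches neighbours if they differ in one pair.

Suppose that the minimizer on a branch is not strongly stationary. Then some pair with $x_j=y_j=0$ has a negative multiplier for its fixed variable. The neighbouring branch which frees this variable contains the same point and a descent direction, so it has smaller cost. Thus any locally optimal branch gives a strongly stationary point. □

### 5.2 C-stationarity

**Theorem 5.2** *For problems (1.2) with $H\succ0$, computing a C-stationary point is CLS-complete. It remains CLS-hard under [A1] and [A2].*

**Proof.** *(a) Membership.* Scale $f$ so that $H\succeq I$, and let $\delta$ be as in Lemma 3.1. Choose $R>\|g\|$, let $\Gamma$ bound $\|\nabla f\|_\infty$ on $[0,R]^{2p}$, and put $\pi=\Gamma/\delta$.

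Let $z$ be a KKT point of $f+\pi x^Ty$ on this box. Then $z^THz+g^Tz+2\pi x^Ty\le0$. Hence $\|z\|\le\|g\|$, and the upper bounds are inactive.

A pair with $x_jy_j=0$ has its quadruple in $\mathcal K_1\cup\mathcal K_2\cup\mathcal K_3$. A pair with $x_j,y_j>0$ has $a_j=-\pi y_j$ and $b_j=-\pi x_j$. Then $x_j,y_j\le\delta$, and its quadruple is within $\delta$ of $\mathcal K_4$. Lemma 3.1 and Theorem 3.2 give membership.

*(b) Hardness.* By Theorem 3.2, it is CLS-hard to find a KKT point of a general quadratic $E$ on $[-1,1]^n$. Let $\delta\le1$ be its tolerance in Lemma 3.1. Put $\mu=100\omega^2/\delta$ and

$$F=E(s)+\frac\mu2\sum_{i=1}^n\Big[\big(|s_i|+x_i'-y_i'-1\big)^2+y_i'^2\Big].$$

The inequalities used in Lemma 5.1, with $t_i=x_i'-y_i'$, give (4.1) with $\alpha=1$.

Consider a C-stationary point, and put $\phi_i=\mu(|s_i|+x_i'-y_i'-1)$. The multipliers of $(x_i',y_i')$ are $\phi_i$ and $\mu y_i'-\phi_i$. Each of the four cones forces $\phi_i=\mu y_i'$. Hence $|s_i|=1-x_i'+2y_i'$, and

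$$\phi_i=\frac\mu2\max(0,|s_i|-1).$$

By [F2], $\partial_iE(s)=0$ if $|s_i|\le1$, and $\partial_iE(s)=-\operatorname{sign}(s_i)\phi_i$ otherwise. From (5.1) we obtain $\|s\|_\infty\le2$. The projection $\bar s$ of $s$ onto the box therefore satisfies $\|s-\bar s\|_\infty\le4\omega/\mu$.

Thus $\bar s$ satisfies the KKT conditions with a gradient error of at most $4\omega^2/\mu\le\delta$. Lemma 3.1 and Proposition 4.1 complete the reduction. □

### 5.3 Consequences for SQP methods

Let $\xi\ge0$ be the multiplier estimate for $x^Ty\le0$. The SQP subproblem of [10] for (1.2) at $z$ is

$$\begin{array}{ll}\underset{d}{\text{minimize}} & \nabla f(z)^Td+\frac12d^THd+\xi\,d_x^Td_y\\ \text{subject to} & z+d\ge0,\quad x^Ty+y^Td_x+x^Td_y\le0 .\end{array}\tag{5.6}$$

The whole of the combinatorial difficulty can be contained in one such subproblem.

**Corollary 5.1** *Let [A1] hold, and take $z=0$ and $\xi=51$. It is PLS-hard to find a KKT point of (5.6) at which the Hessian is positive semidefinite on the positive variables.*

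**Proof.** The subproblem is to minimize $f(d)+51\,d_x^Td_y$ over $d\ge0$. The objective is coercive there, so such a point exists.

Suppose that both variables of some pair were positive. The direction $(1,-1)$ in that pair would have curvature at most $100-102<0$. Hence the point is complementary, and by [F1] it is strongly stationary. Theorem 5.1 applies. □

The curvature argument in this proof is known from the analysis of penalty methods [4, 12]. The difficulty can also appear in the number of iterations, even when the solution is unique.

**Proposition 5.1** *For each $p\ge2$ there is an instance of (1.2) which satisfies [A1], has exactly one C-stationary point $z^*$, and has a feasible point $z^{(0)}$ with the following property. Let $z^{(0)},\dots,z^{(K)}=z^*$ satisfy $f(z^{(k)})\le f(z^{(0)})$, and let consecutive points lie on a common branch. Then $K\ge(9/8)^{p/2}/21$.*

**Proof.** Take $R=1$, $L=p-1$ and $f=\widetilde T-2\eta s_0$. Then $9f$ satisfies [A1].

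At a C-stationary point, [F2] gives $\theta\gamma d_0=2\eta$. Lemma 4.2 then shows that $s_0>1$ and that all $s_k$ are positive. By strict convexity on this branch, the point is unique.

Let $z^{(0)}$ have $s_0=-1$ and $s_k=R_k$ for $k\ge1$. Then $f(z^{(0)})\le4\eta$. The polygon through the iterates is feasible, and $f\le4\eta$ along it by convexity. Until $s_0$ first reaches $1$, we have $T\le6\eta$, and hence $|d_k|\le\sqrt{12\eta}$ for all $k$.

Let $S_j(s_0)$ be the value of $s_j$ determined by $d_0=\dots=d_{j-1}=0$. On this part of the polygon,

$$|s_j-S_j(s_0)|<3\gamma^j\sqrt{12\eta}.$$

The function $S_j$ takes the values $\pm\gamma^j2^{-j}$ alternately at $2^j+1$ equally spaced points of $[-1,1]$.

Take the largest $j\ge0$ with $3\cdot2^j\sqrt{12\eta}\le1$. If there is none, the claimed bound is trivial. Otherwise $j\le L$, and $s_j$ changes sign at least $2^j$ times along the polygon. It cannot change sign within a branch. Hence $K\ge2^j\ge\eta^{-1/2}/21$. □

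This covers descent methods which move within branches, including descent versions of piecewise SQP [21]. It also covers any run of SQP in which all iterates are complementary and each QP solution is no worse than $d=0$. In such a run, the last constraint of (5.6) puts consecutive iterates on a common branch. Then $d_x^Td_y=0$, and the QP objective equals the change in $f$.

## 6 Methods based on an NLP solver

This section gives an unconditional separation of C- and M-stationarity. Consider

$$\text{minimize }\ f(u_1,u_2,x,y)\quad\text{subject to }\ (u_1,u_2,x,y)\in[0,1]^4,\quad xy=0.\tag{6.1}$$

Let $\mathcal F$ be the class of twice differentiable functions on the cube for which $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most one.

Definition 3.1 extends to points of the cube as follows. The cones are cut off at $x,y\le1$, and the sets $\{x=1,\,y=0,\,a\le0\}$ and $\{x=0,\,y=1,\,b\le0\}$ are added. Each $(u_i,\partial f/\partial u_i)$ must be within $\epsilon$ of satisfying the KKT conditions for $[0,1]$.

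### 6.1 The model

A *subproblem* is an NLP

$$\text{minimize }\ P(w)\quad\text{subject to }\ c(w)\ge0,\quad w\in B,$$

where $B\subset\mathbb R^q$ is a bounded box, and $P$ and $c$ are continuously differentiable. Equations may be written as two inequalities. The functions may depend on $f$ in any way, subject to one condition. Their values and gradients at any $w$ must be computed by a deterministic procedure from at most $r\ge1$ evaluations of $(f,\nabla f,\nabla^2f)$.

The solver may return any *admissible* point. This means a limit of KKT points of $P+\rho\|\min(0,c)\|^2$ over $B$, as $\rho\to\infty$.

Without general constraints, the admissible points are exactly the KKT points. In general, a feasible admissible point satisfies the approximate KKT conditions of [2], and is a KKT point if MFCQ holds. An infeasible admissible point is stationary for the constraint violation. These are the usual first order outcomes of an NLP solver.

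**Definition 6.1** *An* NLP-based method *is a deterministic algorithm which adaptively evaluates $(f,\nabla f,\nabla^2f)$ and submits subproblems. An evaluation costs $1$, and a subproblem costs $r(q+1)$. All other work, including that of the solver, is free. The method must succeed for every $f\in\mathcal F$ and all admissible answers. Its cost is the worst-case total.*

**Theorem 6.1** *For problem (6.1) with $f\in\mathcal F$, the following hold.*

1. *For every $\epsilon>0$, one subproblem of cost $5$ gives an $\epsilon$-C-stationary point.*
2. *For all sufficiently small $\epsilon>0$, every NLP-based method which finds an $\epsilon$-M-stationary point has cost at least $\epsilon^{-1/30}/3$.*

We have not tried to optimize the exponent. The proof uses a parity argument of the kind which separates PLS from PPA relative to an oracle [5]. Adaptive calls are treated as in the closure results of [6]. A self-contained version is given below.

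### 6.2 A family of hard problems

Let $n$ be large and $N=n^2$. Node $0$ forms layer $0$. The nodes $1,\dots,N$ are divided into layers $1,\dots,n$, each with $n$ nodes. Let $\ell(i)$ denote the layer of node $i$.

An *instance* $S$ consists of a nonempty set $S_\ell$ of *live* nodes in each layer, with $S_0=\{0\}$. A live node $i$ has the successor $j(i)=\min S_{\ell(i)+1}$ if $\ell(i)<n$, and $j(i)=i$ otherwise. The *record* of a node says whether it is live and, if so, gives its successor.

Let $\chi(t)=\max(0,1-4t^2)^3$. Then $|\chi'|\le12\chi^{2/3}$ and $\chi(t)\ge1-12t^2$. Define

$$\begin{aligned}G(u_1,u_2)&=u_1+\sum_{i\text{ live}}\chi(Nu_1-i)\Big[\big(u_2-j(i)/N\big)^2-10\big(\ell(i)+1\big)\Big],\\ D(u)&=G(u_1,u_2)-G(u_2,u_1),\\ \hat f&=\tfrac12\big[G(u_1,u_2)+G(u_2,u_1)\big]-\tfrac N2(x+y)+\tfrac12\big[N(x-y)-D(u)\big]^2 .\end{aligned}$$

At most one term of the sum is nonzero at any point. For large $n$ we have $|D|\le N/2$ and $10(n+1)\le N/2$.

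The first two derivatives of $\hat f$, and the Lipschitz constant of its Hessian, are $O(N^5)$. Hence $f_S:=N^{-6}\hat f$ belongs to $\mathcal F$ for large $n$. An evaluation of $(f_S,\nabla f_S,\nabla^2f_S)$ is determined by at most two records, those of the nodes nearest to $Nu_1$ and $Nu_2$.

**Lemma 6.1** *Let $n$ be large and $\epsilon\le N^{-15}$. At any $\epsilon$-M-stationary point of $f_S$, some live node $i$ of layer $n$ satisfies $|Nu_1-i|<1$.*

**Proof.** Move the point by at most $\epsilon$ in each coordinate, onto the sets which define stationarity. The new point is exactly M-stationary for $\hat f$ after each gradient component is changed by at most $3N^6\epsilon\le N^{-8}$. It suffices to prove $|Nu_1-i|<1/2$ at the new point.

Put $v=N(x-y)-D$. The multipliers of the pair are $N(v-\frac12)$ and $-N(v+\frac12)$. Their sum is $-N$, which excludes $\mathcal K_3$. The two sets with $x=1$ or $y=1$ are excluded by $|D|\le N/2$.

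By the symmetry $(u_1,u_2,x,y)\mapsto(u_2,u_1,y,x)$, we may assume that $x=0$ and $|v+\frac12|\le N^{-9}$. The argument below places both $Nu_1$ and $Nu_2$ within $1/2$ of the same node, so nothing is lost. We obtain

$$D=-Ny-v\le1.\tag{6.2}$$

Moreover, $\nabla_u\hat f=\nabla G-(v+\frac12)\nabla D$ and $\|\nabla D\|=O(N^2)$. Hence $u$ satisfies the KKT conditions for $G$ on $[0,1]^2$ with gradient error at most $N^{-6}$.

We claim that $\chi(Nu_1-i)\ge N^{-4}$ for some live $i$. If $u_1=0$, take $i=0$. Otherwise $\partial_1G\le\frac12$, which requires $|\chi'(Nu_1-i)|\ge N^{-2}$ for some live $i$. The claim then follows from $|\chi'|\le12\chi^{2/3}$.

Now $\partial_2G=2\chi(Nu_1-i)\,(u_2-j(i)/N)$. The KKT condition for $u_2$ therefore gives $|Nu_2-j(i)|\le1/N$.

Suppose that $\ell=\ell(i)<n$. Then $j(i)$ is live in layer $\ell+1$, and

$$G(u_1,u_2)\ge-10(\ell+1),\qquad G(u_2,u_1)\le3-10(\ell+2).$$

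This gives $D\ge7$, contradicting (6.2). Hence $\ell(i)=n$ and $j(i)=i$, so both $Nu_1$ and $Nu_2$ are within $1/2$ of $i$. □

### 6.3 A parity argument

A *certificate* is a list of nodes with records. An instance is *consistent* with a certificate if it has these records. The total number of instances is $(2^n-1)^n$, which is odd.

**Lemma 6.2** *Suppose that a certificate lists fewer than $n$ nodes, including a live node of layer $n$. Then an even number of instances are consistent with it.*

**Proof.** The certificate cannot list a live node in every layer. Hence, for some $\ell\ge1$, it lists a live node of layer $\ell$ and no live node of layer $\ell-1$.

Fix an unlisted node of layer $\ell$. Switching this node between live and dead keeps $S_\ell$ nonempty, and changes no listed record. This pairs off the consistent instances. □

**Lemma 6.3** *Let a subproblem be defined for all instances in a set $\mathcal S$. Then there is a set $\mathcal L$ of certificates, each with at most $2r(q+1)$ nodes, and a point $w_C$ for each $C\in\mathcal L$, such that*

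1. *every $S\in\mathcal S$ is consistent with an odd number of members of $\mathcal L$; and*
2. *$w_C$ is admissible for every $S\in\mathcal S$ consistent with $C$.*

**Proof.** Fix $\rho$, and let $Q_S=P+\rho\|\min(0,c)\|^2$ be the penalty function for instance $S$. Let $\Pi$ be the projection onto $B$, and let $\Delta\supset B$ be a $q$-simplex. The map

$$\Psi_S(w)=\Pi\big(\Pi w-\nabla Q_S(\Pi w)\big)$$

is continuous from $\Delta$ to $B$. Its fixed points are the KKT points of $Q_S$ on $B$.

Triangulate $\Delta$. Label each vertex with the first barycentric coordinate which is positive there and is not increased by $\Psi_S$. By Sperner's lemma, an odd number of cells are fully labelled.

Labelling a cell $\tau$ reads a certificate $C(\tau,S)$ with at most $2r(q+1)$ nodes. Any instance in $\mathcal S$ consistent with this certificate produces the same certificate and the same labels.

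Let $\nu(C)$ count the cells $\tau$ which, for some $S\in\mathcal S$, are fully labelled and have $C(\tau,S)=C$. For fixed $S$, the sum of $\nu(C)$ over the certificates consistent with $S$ is the number of its fully labelled cells. Thus $\mathcal L=\{C:\nu(C)\text{ odd}\}$ has property 1. For each $C\in\mathcal L$, choose one of the cells counted by $\nu(C)$.

Now let the mesh size tend to zero. There are finitely many certificates. Along a subsequence, $\mathcal L$ is therefore constant, and each chosen cell converges to a point $w_C(\rho)$. For every $S\in\mathcal S$ consistent with $C$, continuity shows that $\Psi_S$ increases no barycentric coordinate at $w_C(\rho)$. Hence $w_C(\rho)$ is a fixed point of $\Psi_S$.

Finally, let $\rho\to\infty$ along a subsequence on which $\mathcal L$ is constant and every $w_C(\rho)$ converges. The limits have property 2. □

**Proof of Theorem 6.1.** For part 1, submit $f+xy/\epsilon$ on the cube, so that $q=4$ and $r=1$. A KKT point with $xy=0$ is stationary for (6.1). At a KKT point with $x,y>0$, we have $-1\le a\le-y/\epsilon$ and $-1\le b\le-x/\epsilon$. Its quadruple is therefore within $\epsilon$ of $\mathcal K_4$.

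For part 2, take $n=\lfloor\epsilon^{-1/30}\rfloor$, so that $\epsilon\le N^{-15}$. Suppose that a method has cost $K$ with $2K+2<n$.

We build a finite tree of runs on the functions $f_S$. Each vertex carries the certificate accumulated so far, and only vertices with a consistent instance are kept.

- At an evaluation, branch on the records which are read.
- At a subproblem, apply Lemma 6.3 to the instances which are still consistent. Create a child for each $C\in\mathcal L$, add $C$ to the certificate, and return $w_C$.
- When the method stops, branch on the records of the nodes $i$ with $|Nu_1-i|<1$. There are at most two.

An instance consistent with an internal vertex is consistent with an odd number of its children. Every instance is therefore consistent with an odd number of leaves. Since the number of instances is odd, the number of consistent pairs (instance, leaf) is odd.

On the other hand, a leaf describes a valid run for every instance consistent with it. By Lemma 6.1, its certificate includes a live node of layer $n$. This certificate has at most $2K+2<n$ nodes. By Lemma 6.2, each leaf is consistent with an even number of instances, which is a contradiction.

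Hence $K\ge(n-2)/2$, which is at least $\epsilon^{-1/30}/3$ for small $\epsilon$. □

## 7 Discussion of assumptions

### 7.1 The condition number

The constant 50 in [A1] is not sharp. Section 4 works for any rational $\gamma\in(1,\sqrt2)$, and gives a bound arbitrarily close to $((\gamma+1)/(\gamma-1))^2$. Theorems 5.1 and 5.2 therefore hold for every fixed bound greater than $17+12\sqrt2\approx33.97$.

At condition number one, the problem separates into pairs and is trivial. We do not know what happens between these values.

### 7.2 The accuracy

By Lemma 3.1, the hardness results also hold for $\epsilon$-stationary points when $\epsilon$ is given in binary. They do not extend to moderate accuracy. Under [A1], the gradient projection method started at zero finds an $\epsilon$-M-stationary point in $O(1+\|g\|^2/\epsilon^2)$ steps.

Theorem 5.1 excludes a running time polynomial in the input size and $\log(1/\epsilon)$, unless all of PLS can be solved in polynomial time. This is so although the problem on every branch is a well conditioned convex QP.

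### 7.3 The guarantees of the solver

Theorem 6.1 applies to methods which must accept any first order answer. It does not apply if the answer is tied to the starting point, for instance by a descent requirement. Nor does it apply if the solver guarantees second order conditions. Corollary 5.1 shows that such a solver must itself solve a PLS-hard problem.

The theorem also does not apply to a solver which returns exact KKT points of subproblems that violate MFCQ. This is how the exact form of the method in [17] obtains M-stationarity. Kanzow and Schwartz [18] showed, for several particular relaxations, that such stronger guarantees are lost with approximate KKT points. Theorem 6.1 shows that no other choice of subproblems in our model restores M-stationarity at a cost polynomial in $\log(1/\epsilon)$.

## 8 Conclusions and future work

We have determined the complexity of C-, M- and strong stationarity for strictly convex quadratic objectives with complementarity constraints. The regularity assumptions of the local theory make a solution easy to recognize. Finding one exactly remains PLS-complete, even with a bounded condition number. C-stationarity has precisely the complexity of finding KKT points of bound constrained QPs. In the model of Section 6, no reformulation closes this gap at polylogarithmic cost.

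Two questions remain open. The first is whether (1.2) can be solved locally in polynomial time for all condition numbers below some constant greater than one. The second is whether Theorem 6.1 extends to randomized methods which may fail with small probability.
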